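\documentclass[conference,a4paper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\half}{\tfrac{1}{2}}

\begin{document}
\title{A Short Proof of the Universality of the Logistic Loss Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regret of a loss function is the excess loss incurred by reporting a wrong probability. Painsky and Wornell showed that the regret of a smooth, proper and convex binary loss is at most an explicit constant times the Kullback-Leibler (KL) divergence. We give a short proof of their theorem, with the same constant, that uses only first derivatives of the loss. By the mean value theorem, the ratio of the regret to the KL divergence is bounded by the slopes of both partial losses at a single point. By convexity, one of these slopes is no larger than it is at $1/2$. The same argument shows that the constant cannot be improved in general, and proves the companion inequality for separable Bregman divergences.
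\end{abstract}

\section{Introduction}

Suppose that a diagnostic model reports the probability that a patient has a certain disease. The model is trained once, under one loss function, but each clinic that adopts it may score its reports under another. The designer would like to know that a small regret under the training loss forces a small regret under the others.

Painsky and Wornell \cite{pw18} gave such a guarantee for the logistic loss (log-loss): its regret, the KL divergence, dominates the regret of every smooth, proper and convex binary loss, up to a constant. Their journal version \cite{pw20} states the theorem for strictly proper losses with three continuous derivatives. The proof in \cite{pw18} works with the weight function $w=-G''$, where $G$ is the generalized entropy. It turns convexity into a differential inequality for $w'/w$ and integrates it to obtain two-sided bounds on $w$, as in Reid and Williamson \cite[Theorem 29]{rw10}. It then examines the first and second derivatives of the difference between the two divergences.

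In this note we replace these steps with one application of the mean value theorem and one comparison of slopes. The loss is differentiated only once, there is no differential inequality to solve, and properness need not be strict.

The ingredients have a history. The first-order condition for properness is due to Shuford, Albert and Massengill \cite{sam66}. The function $h$ below appears in Vovk's study of mixability \cite{vovk15}, and is the curvature ratio of van Erven, Reid and Williamson \cite{erw12}. Our comparison of slopes is the upper half of the bounds on $w$ in \cite{rw10,pw18}, read off directly from the loss. Differentiating a divergence in its second argument, as \cite{pw18} also does, is the textbook route to Pinsker's inequality \cite{ct06}, and comparing two remainders by the mean value theorem is a classical device. Our contribution is the short argument that combines them.

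\section{Basic Definitions}

A binary loss is a pair of \emph{partial losses} $l_0,l_1:[0,1]\to(-\infty,\infty]$, finite on $(0,1)$. Here $l_y(q)$ is the penalty for assigning probability $q$ to the outcome $1$ when $y$ occurs. If the true probability is $p$, the expected loss is
$$L(p,q)=(1-p)\,l_0(q)+p\,l_1(q),$$
with $0\cdot\infty=0$. The loss is \emph{proper} if $L(p,p)\le L(p,q)$ for all $p,q$. It is \emph{convex} if $l_0$ and $l_1$ are convex. We call it \emph{smooth} if they are differentiable on $(0,1)$. The fairness and regularity conditions of \cite{pw18} will not be needed.

The \emph{generalized entropy} of a proper loss is $G(p)=L(p,p)$, and its \emph{regret} is
$$D_{-G}(p\|q)=L(p,q)-L(p,p)\ge 0 .$$
The notation reflects Savage's observation \cite{savage71} that the regret is the Bregman divergence of $-G$; this is rederived in Appendix A. For the log-loss, $l_0(q)=-\log(1-q)$ and $l_1(q)=-\log q$, with natural logarithms, and the regret is
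$$\KL(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.$$

We use Cauchy's mean value theorem in the following form. If $u,v$ are continuous on $[a,b]$ and differentiable on $(a,b)$, and $v'$ has no zero in $(a,b)$, then for some $t\in(a,b)$,
$$\frac{u(b)-u(a)}{v(b)-v(a)}=\frac{u'(t)}{v'(t)}.$$

\section{Main Result}

We prove the following form of \cite[Theorem 1]{pw18}.

\begin{theorem}\label{thm:main}
Let a binary loss be smooth, proper and convex, with generalized entropy $G$, and let $c=-\half G''(\half)$. Then $c\ge0$, and for every positive $C\ge c$ and all $p,q\in[0,1]$,
\begin{equation}\label{eq:main}
\KL(p\|q)\ge\frac1C\,D_{-G}(p\|q).
\end{equation}
\end{theorem}
The complete proof is in Appendix A.

The idea is that the slopes of a proper loss are those of the log-loss, multiplied by a common factor
$$h(t)=(1-t)\,l_0'(t)=-t\,l_1'(t).$$
The ratio of the two regrets is therefore a value of $h$, and so is at most both $l_0'$ and $-l_1'$ at some point. The first of these functions is nondecreasing, the second is nonincreasing, and they meet at $\half$, where both equal $c$.

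The argument also gives the local behavior of the regret and the best constant for each loss.

\begin{corollary}\label{cor:best}
Under the assumptions of Theorem \ref{thm:main}, for $0<p<1$,
$$\lim_{q\to p}\frac{D_{-G}(p\|q)}{\KL(p\|q)}=h(p).$$
A constant $C>0$ satisfies (\ref{eq:main}) for all $p,q$ if and only if $C\ge C^*=\sup_{0<t<1}h(t)$. Moreover, $c/2\le C^*\le c$.
\end{corollary}
See Appendix B for the proof. The quantity $\sup h$ is known as the reciprocal of the mixability constant of the loss \cite{erw12,vovk15}.

The method applies equally to the separable divergences of \cite[Theorem 3]{pw18}. For a convex $g:[0,1]\to\mathbb R$, put
\begin{align*}
d_g(p,q)&=g(p)-g(q)-(p-q)g'(q),\\
k(p,q)&=p\log(p/q)-p+q,
\end{align*}
with $d_g(0,0)=k(0,0)=0$. Summing over coordinates defines $D_g(\underline p\|\underline q)$ and $\KL(\underline p\|\underline q)$, respectively, for $\underline p,\underline q\in[0,1]^m$.

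\begin{theorem}\label{thm:sep}
Let $g$ be twice differentiable on $(0,1]$, and let $D_g(\underline p\|\underline q)$ be convex in $\underline q$. Then for every positive $C\ge g''(1)$ and all $\underline p,\underline q\in[0,1]^m$,
$$\KL(\underline p\|\underline q)\ge\frac1C\,D_g(\underline p\|\underline q).$$
\end{theorem}
This is proved in Appendix C.

\section{Illustrations}

For the quadratic loss, $l_0(q)=q^2$ and $l_1(q)=(1-q)^2$, we have $h(t)=2t(1-t)$, so $c=1$ and $C^*=\half$. Corollary \ref{cor:best} then gives Pinsker's inequality, $\KL(p\|q)\ge2(p-q)^2$.

To see that $c$ cannot be lowered in general, take $n\ge1$, set $h_n(t)=(t^n+(1-t)^n)^{1/n}$, and define
$$l_0(q)=\int_0^q\frac{h_n(t)}{1-t}\,dt,\qquad l_1(q)=\int_q^1\frac{h_n(t)}{t}\,dt.$$
This loss is strictly proper, since $\partial_tL(p,t)$ has the sign of $t-p$. It is convex, since $l_0'(t)=(1+(t/(1-t))^n)^{1/n}$ increases and $l_1(q)=l_0(1-q)$. Here $C^*=1$ and $c=2^{1/n}$, so $C^*/c\to1$ as $n\to\infty$.

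Convexity cannot simply be dropped. The boosting loss is smooth and proper but not convex. Its regret $D_{-G}(0\|q)=2\sqrt{q/(1-q)}$ exceeds every multiple of $\KL(0\|q)=-\log(1-q)$ as $q\to0$.

\section{Conclusions and discussion}

The universality of the log-loss follows from two first-order facts. Properness makes the slopes of a loss proportional to those of the log-loss, and convexity bounds the factor of proportionality. Only monotonicity of $l_0'$ and $l_1'$ is used in the second step, which is why the higher derivatives in the original proof can be avoided.

\section*{Appendix A: Proof of Theorem \ref{thm:main}}

\emph{Properness.} For $0<t<1$, the function $L(t,\cdot)$ is minimized at $t$, so its derivative vanishes there:
\begin{equation}\label{eq:h}
(1-t)\,l_0'(t)=-t\,l_1'(t)=:h(t).
\end{equation}
Differentiating $G(t)=(1-t)l_0(t)+tl_1(t)$ and using (\ref{eq:h}) gives $G'=l_1-l_0$. Hence $L(p,t)=G(t)+(p-t)G'(t)$, which is Savage's formula. Also $-G''=l_0'-l_1'$, so (\ref{eq:h}) at $t=\half$ gives
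$$l_0'(\half)=-l_1'(\half)=c.$$

\emph{Mean value theorem.} We may assume that $p\ne q$ and $0<q<1$, since otherwise both sides of (\ref{eq:main}) vanish or its left side is infinite. By (\ref{eq:h}),
$$\partial_tL(p,t)=h(t)\left(\frac{1-p}{1-t}-\frac pt\right)=h(t)\,\partial_t\KL(p\|t),$$
and the bracket vanishes only at $t=p$. Apply Cauchy's theorem to $L(p,\cdot)$ and $\KL(p\|\cdot)$ between $p$ and $q$.\footnote{Both functions are continuous at $p$ even if $p\in\{0,1\}$. For $p=0$, properness and convexity give $l_0(0)\le l_0(t)\le(1-2t)l_0(0)+2t\,l_0(\half)$ for $t\le\half$, and $\KL(0\|t)=-\log(1-t)$. The case $p=1$ is symmetric.} It gives a point $t$ strictly between $p$ and $q$ with
\begin{equation}\label{eq:mvt}
0\le\frac{D_{-G}(p\|q)}{\KL(p\|q)}=h(t).
\end{equation}

\emph{Convexity.} Since $h(t)\ge0$, (\ref{eq:h}) shows that $h(t)$ is at most both $l_0'(t)$ and $-l_1'(t)$. The derivatives $l_0'$ and $l_1'$ are nondecreasing, so
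\begin{align*}
h(t)&\le l_0'(t)\le l_0'(\half)=c &&\text{if } t\le\half,\\
h(t)&\le -l_1'(t)\le -l_1'(\half)=c &&\text{if } t\ge\half.
\end{align*}
Thus the ratio in (\ref{eq:mvt}) lies in $[0,c]$. \hfill$\square$

\section*{Appendix B: Proof of Corollary \ref{cor:best}}

A differentiable convex function has a continuous derivative, so $h$ is continuous on $(0,1)$. Letting $q\to p$ in (\ref{eq:mvt}) gives the limit, and shows that $C\ge C^*$ is necessary. By (\ref{eq:mvt}) it is also sufficient. Finally, $C^*\ge h(\half)=c/2$, and $C^*\le c$ by Theorem \ref{thm:main}. \hfill$\square$

\section*{Appendix C: Proof of Theorem \ref{thm:sep}}

It suffices to treat one coordinate, with $p\ne q$ and $q>0$. For $0<t\le1$,
$$\partial_td_g(p,t)=(t-p)\,g''(t)=t\,g''(t)\,\partial_tk(p,t).$$
Taking $p=0$ shows that $tg''(t)$ is the derivative of the convex function $d_g(0,\cdot)$, so $tg''(t)\le g''(1)$. That function is continuous at $0$, since $0\le d_g(0,t)\le t\,d_g(0,1)$. Cauchy's theorem therefore applies for every $p\in[0,1]$, and gives
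$$\frac{d_g(p,q)}{k(p,q)}=t\,g''(t)\le g''(1)$$
for some $t$ between $p$ and $q$. \hfill$\square$

\begin{thebibliography}{9}

\bibitem{pw18}
A.~Painsky and G.~Wornell, ``On the universality of the logistic loss function,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018. arXiv:1805.03804.

\bibitem{pw20}
A.~Painsky and G.~W. Wornell, ``Bregman divergence bounds and universality properties of the logarithmic loss,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, 2020. arXiv:1810.07014.

\bibitem{rw10}
M.~D. Reid and R.~C. Williamson, ``Composite binary losses,'' \emph{J. Mach. Learn. Res.}, vol.~11, 2010. arXiv:0912.3301.

\bibitem{sam66}
E.~H. Shuford, A.~Albert, and H.~E. Massengill, ``Admissible probability measurement procedures,'' \emph{Psychometrika}, vol.~31, 1966.

\bibitem{vovk15}
V.~Vovk, ``The fundamental nature of the log loss function,'' 2015. arXiv:1502.06254.

\bibitem{erw12}
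T.~van Erven, M.~D. Reid, and R.~C. Williamson, ``Mixability is Bayes risk curvature relative to log loss,'' \emph{J. Mach. Learn. Res.}, vol.~13, 2012.

\bibitem{ct06}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{savage71}
L.~J. Savage, ``Elicitation of personal probabilities and expectations,'' \emph{J. Amer. Statist. Assoc.}, vol.~66, 1971.

\end{thebibliography}

\end{document}
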